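# Matching Pursuit over Arbitrary Dictionaries for Nonsmooth Losses and General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Chin and Tran proved that gradient matching pursuit converges linearly to a $k$-sparse vector over any dictionary, provided that the loss is smooth and strongly convex on sparse vectors, with Euclidean condition number close to one. We replace these hypotheses by an angle condition: at $qk$-sparse points, a normalized subgradient has correlation at least $\theta$ with the error, up to a noise term. Given these parameters, an initial error bound and exact projections onto $k$-sparse vectors, a new pursuit algorithm converges linearly to the noise level, at a dimension-free rate, whenever $\theta^{-2}<q/2$. We then extend the guarantee to other norms. In $\ell_p^n$ with $1<p\le2$ and a known dictionary, $O(n)$ subgradients per iteration suffice if $\theta^{-p}<q^{p-1}/2$. If $\theta^{-p}>q^{p-1}/2+1$, every black-box algorithm needs exponentially many on some convex losses. In $\ell_1^n$ this lower bound holds for every $q$ and every $\theta<1$.

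## 1 Introduction

Many recovery problems take the form

$$\min_x \mathcal L(x)\quad\text{subject to}\quad x\in\Sigma_k, \tag{1}$$

where $\Sigma_k$ is the set of linear combinations of at most $k$ atoms from a dictionary $\mathcal D\subset\mathbb R^n$. The dictionary may be infinite and arbitrarily coherent.

Nguyen, Chin and Tran [1] introduced gradient matching pursuit (GradMP) for (1). They assume restricted strong convexity and smoothness (D-RSC and D-RSS) of order $s$, that is,

$$\rho^-\|x'-x\|_2^2\le \mathcal L(x')-\mathcal L(x)-\langle\nabla \mathcal L(x),x'-x\rangle\le\rho^+\|x'-x\|_2^2\qquad(x,x'\in\Sigma_s). \tag{2}$$

Put $\kappa=\rho^+/\rho^-$. With all constants taken at order $4k$, their main theorem contracts the distance to a feasible $x^\star$ by the factor $2\sqrt{\kappa(\kappa-1)}$, up to a noise term. It therefore needs a differentiable loss, the Euclidean norm, and $\kappa<(1+\sqrt2)/2$.

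We show that linear convergence over an arbitrary dictionary needs none of the three. It is enough that at $qk$-sparse points we can compute a direction whose correlation with the error is at least $\theta$, with $q$ large enough in terms of $\theta$.

- In the Euclidean norm, $q>2/\theta^2$ suffices. The dictionary is accessed through exact projections onto $\Sigma_k$, and the number of steps is dimension-free (Theorem 1).
- In uniformly smooth and uniformly convex norms of power type, the same holds with a proximal step in place of the projection and a larger $q$ (Theorem 2).
- If only evaluations of the loss are counted, there is a guarantee for every norm. In $\ell_p$, $1<p\le2$, it requires $\theta^{-p}<q^{p-1}/2$ (Theorem 3).
- For black-box algorithms, this bound on $\theta^{-p}$ cannot be raised by more than $1$ (Theorem 4).

**Some examples.** The following cases are verified in Section 5.

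1. Convex losses with two-sided growth around $x^\star$ along sparse directions.
2. Least absolute deviations with gross errors in the observations.
3. Residual norms of measurement maps with bounded distortion on sparse vectors.
4. Losses satisfying (2) at a large enough order.

**Connections to previous work.** Linear convergence over general dictionaries and unions of subspaces is proved in [1–6]. These results concern smooth losses whose Euclidean restricted condition number is below an absolute constant. For sparse vectors and low-rank matrices, enlarging the sparsity handles smooth losses with any $\kappa$ [7, 8]. A conditional hardness result for that trade-off appears in [9].

Foucart and Lecué [10] analyze a sign-based thresholding method for sparse vectors. Chen and Yuan [11] and Chen and Maleki [12] allow surrogate gradients that stay close to the error vector in a restricted norm. These are the closest predecessors of Theorem 1, which allows an arbitrary dictionary and an arbitrarily small $\theta$ together. The non-Euclidean guarantees we know use special structure: the standard basis [13], coordinate models with sparse measurement matrices [14], or incoherence-type assumptions [15].

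Our proofs combine several known ideas. The angle condition is a restricted form of the one used by Shor and Goffin for subgradient methods [16]. Sparsification by averaging is due to Maurey [17], and greedy versions in Banach spaces appear in [18]. Our inner loop is a variant of Gilbert's algorithm [19]. Its separating directions drive a perceptron-type update, as in Garber and Kretzu [20], and the final weighted average is an accuracy certificate in the sense of [21]. Mirror descent, the centre-of-gravity method and lower bounds by maxima of linear functions are classical [22].

**Roadmap.** Section 2 gives the algorithm and its Euclidean guarantee. Section 3 treats other norms, Section 4 states the lower bound, and Section 5 gives applications. Section 6 concludes, and the remaining proofs are in the Appendix.

**Notation.** Throughout, $x^\star\in\Sigma_k$, $q$ is a positive integer and $m=qk$. For the norm $\|\cdot\|$ in use, let

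$$\|u\|_{(s)}=\sup\{\langle u,v\rangle: v\in\Sigma_s,\ \|v\|\le1\}.$$

We write $a_+=\max\{a,0\}$. A *law* is a finitely supported probability distribution.

## 2 Subgradient matching pursuit algorithm

In this section the norm is Euclidean. As in the pruning step of GradMP, we assume that a nearest point $P(x)\in\Sigma_k$ exists and is available for every $x$. The loss enters through a *proxy* $g:\Sigma_m\to\mathbb R^n$, typically a normalized subgradient.

An iteration starts from a centre $c$ and a bound $\|c-x^\star\|\le R$. We describe it for $R=1$. For general $R$, run it with centre $c/R$ and proxy $y\mapsto g(Ry)$, and multiply the output by $R$.

Fix $0<\varepsilon\le1/10$ and put $\tau=\sqrt{2/q}$. Call a law on $\Sigma_k$ *admissible* if $\mathbb E\|X-c\|^2\le(1+\varepsilon)^2$. Let $\mathcal C$ be the convex set of means of admissible laws. Points of $\mathcal C$ are stored together with their laws. We use two subroutines.

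**Round$(w)$.** Choose $x_1,\dots,x_q$ successively from the support of the law of $w$, with $x_l$ minimizing $\|\sum_{i\le l}(x_i-w)\|$. Return their average, which lies in $\Sigma_m$.

**Identify$(\varphi)$.** For $b>0$, put $x_b=P(c-\varphi/(2b))$ and $\delta_b=\|x_b-c\|$. If $\delta_{\varepsilon/4}\le1+\varepsilon$, return $x_{\varepsilon/4}$. Otherwise bisect $[\varepsilon/4,6/\varepsilon]$ to find $b_1<b_2\le b_1+\varepsilon/4$ with $\delta_{b_1}>1+\varepsilon\ge\delta_{b_2}$. Return the mean of the law on $\{x_{b_1},x_{b_2}\}$ for which $\mathbb E\|X-c\|^2=(1+\varepsilon)^2$.

**Algorithm 1** (one iteration, with $R=1$)

```
input: c, q, ε
initialize: h = τ(1+ε) + 3ε,  J = ⌊16/ε²⌋ + 1,  u_0 = c
for each pass j = 0, ..., J−1 do
    w = P(c),  g = 0,  a(·) ≡ 0
    loop
        proxy:    if ‖w − u_j‖ ≤ ε and no proxy was taken in this pass, set
                      y_j = Round(w),  g = g(y_j),  a(x) = (h − ⟨g, y_j − x⟩)_+
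        weigh:    r = (‖w − u_j‖² + a(w)²)^(1/2)
                  d_j = (w − u_j)/r,  α_j = a(w)/r,  φ = d_j + α_j g
        identify: w' = Identify(φ)
                  if ⟨φ, w − w'⟩ ≤ r/2, exit the loop
        merge:    w = (1−s)w + s w',  where s = min{1, r²/20}
    end loop
    update: u_{j+1} = u_j + (ε/4) d_j
end for
output: c⁺ = (Σ_j α_j y_j) / (Σ_j α_j)
```

A pass in which no proxy is taken has $\alpha_j=0$. Terms multiplied by such an $\alpha_j$ are read as zero.

### 2.1 Conditions on the loss function

The following two definitions apply in any norm.

**Definition 1 (D-restricted boundedness).** $\|g(y)\|_{(2m)}\le1$ for all $y\in\Sigma_m$.

**Definition 2 (D-restricted alignment).** For some $\theta\in(0,1]$ and $\lambda\ge0$,

$$\langle g(y),y-x^\star\rangle\ge\theta\|y-x^\star\|-\lambda\qquad\text{for all }y\in\Sigma_m .$$

The first condition is a normalization. The second bounds the angle between the proxy and the error. The map $g$ need not be continuous, monotone or a gradient, and its full norm may be arbitrarily large.

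### 2.2 Performance guarantee

**Theorem 1.** *Let $g$ satisfy Definitions 1 and 2 in the Euclidean norm, with $\theta>\tau=\sqrt{2/q}$. Choose $\gamma\in(\tau/\theta,1)$ and put $\varepsilon=(\gamma\theta-\tau)/10$. Given $x^0$ and $R_0>0$ with $\|x^0-x^\star\|\le R_0$, define*

$$R_{t+1}=\gamma R_t+\lambda/\theta .$$

*Let $x^{t+1}$ be the output of Algorithm 1 with centre $x^t$ and radius $R_t$. Then*

$$\|x^t-x^\star\|\le R_t\qquad\text{for all }t. \tag{3}$$

*Each iteration uses $O(\varepsilon^{-2})$ proxies, all at $qk$-sparse points, and $O(\varepsilon^{-4}\log(1/\varepsilon))$ projections onto $\Sigma_k$. The implied constants are absolute.*

Since $\|P(x)-x^\star\|\le2\|x-x^\star\|$, we also obtain a feasible estimate.

**Corollary 1.** *Under the same assumptions,*

$$\|P(x^t)-x^\star\|\le2\gamma^tR_0+\frac{2\lambda}{\theta(1-\gamma)} .$$

*If $q\ge32/\theta^2$, one may take $\gamma=1/2$, with $O(\theta^{-2})$ proxies per iteration.*

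We make two remarks.

1. The count $O(\theta^{-2})$ per halving of the error has the same order as for the unconstrained subgradient method [16].
2. Theorem 1 needs $q>2/\theta^2$. By Theorem 4, no black-box algorithm has such a guarantee when $q<2/\theta^2-2$.

The proof uses three lemmas, which are proved at the end of this section. In all three, $\|c-x^\star\|\le1$.

**Lemma 1.** *If $\|\varphi\|_{(2k)}\le2$, then Identify$(\varphi)$ uses $O(\log(1/\varepsilon))$ projections and returns $w'\in\mathcal C$ with $\langle\varphi,w'-x^\star\rangle\le\varepsilon/4$.*

**Lemma 2.** *Let $w\in\mathcal C$, $y=\mathrm{Round}(w)$ and $g=g(y)$. For all $w',w''\in\mathcal C$,*

$$\langle g,y-w'\rangle\le\tau(1+\varepsilon)+\|w-w'\|,\qquad |\langle g,w'-w''\rangle|\le2(1+\varepsilon).$$

**Lemma 3.** *Each pass ends after at most $80/\varepsilon^2+2$ calls to Identify. At its end, $\|d_j\|\le1$ and*

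$$\langle d_j,x^\star-u_j\rangle\ge\varepsilon/4+\alpha_jE_j,\qquad\text{where } E_j=\theta\|y_j-x^\star\|-\lambda-h. \tag{4}$$

*Proof of Theorem 1.* First let $R=1$. By (4),

$$\|u_{j+1}-x^\star\|^2\le\|u_j-x^\star\|^2-\frac\varepsilon2\langle d_j,x^\star-u_j\rangle+\frac{\varepsilon^2}{16}
\le\|u_j-x^\star\|^2-\frac{\varepsilon^2}{16}-\frac\varepsilon2\alpha_jE_j .$$

Sum over $j$. Since $\|u_0-x^\star\|\le1$ and $J\varepsilon^2/16>1$, we get $\sum_j\alpha_jE_j<0$. In particular $\sum_j\alpha_j>0$, so $c^+$ is defined. Convexity of the norm gives

$$\theta\|c^+-x^\star\|\le h+\lambda\le\tau+4\varepsilon+\lambda\le\gamma\theta+\lambda .$$

Rescaling by $R$ replaces $\lambda$ by $\lambda/R$. Hence $\|c-x^\star\|\le R$ implies $\|c^+-x^\star\|\le\gamma R+\lambda/\theta$, and (3) follows by induction. Each pass takes at most one proxy, and Lemmas 1 and 3 bound the number of projections. ∎

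*Proof of Lemma 1.* The point $x_b$ minimizes $\langle\varphi,x\rangle+b\|x-c\|^2$ over $\Sigma_k$. Comparing with $x^\star$, and using $\|\varphi\|_{(2k)}\le2$, gives

$$-2(\delta_b+1)\le\langle\varphi,x_b-x^\star\rangle\le b(1-\delta_b^2). \tag{5}$$

This settles the case in which $x_{\varepsilon/4}$ is returned.

If $\delta_b>1+\varepsilon$, then (5) gives $b\le2(\delta_b+1)/(\delta_b-1)<6/\varepsilon$. Thus $\delta_{6/\varepsilon}\le1+\varepsilon$, so the bisection is well defined and takes $O(\log(1/\varepsilon))$ steps. Averaging (5) over the two-point law yields

$$\langle\varphi,w'-x^\star\rangle\le b_1\big(1-(1+\varepsilon)^2\big)+(b_2-b_1)\le\varepsilon/4 . \qquad∎$$

*Proof of Lemma 2.* If $X$ has an admissible law with mean $w$, then for every vector $z$,

$$\mathbb E\|z+X-w\|^2\le\|z\|^2+(1+\varepsilon)^2 .$$

By induction over the choices in Round, $\|y-w\|\le\sigma:=(1+\varepsilon)/\sqrt q$.

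Let $Y'$ be the average of $q$ independent samples from an admissible law with mean $w'$. Then $\mathbb EY'=w'$, $\mathbb E\|Y'-w'\|^2\le\sigma^2$ and $y-Y'\in\Sigma_{2m}$. Definition 1 gives

$$\langle g,y-w'\rangle=\mathbb E\langle g,y-Y'\rangle\le\mathbb E\|y-Y'\|\le\big(\|y-w'\|^2+\sigma^2\big)^{1/2}\le\sqrt2\,\sigma+\|w-w'\| .$$

This is the first claim. If $X',X''$ have admissible laws with means $w',w''$, then $|\langle g,w'-w''\rangle|\le\mathbb E\|X'-X''\|\le2(1+\varepsilon)$. ∎

*Proof of Lemma 3.* Drop the index $j$ and put $f(w)=\|w-u\|^2+a(w)^2=r^2$.

*Lower bound on $r$.* Before a proxy is taken, the weighing step is reached only if $r>\varepsilon$. Suppose the proxy is taken at $w^0$. For every $w\in\mathcal C$, Lemma 2 gives

$$a(w)\ge3\varepsilon-\|w-w^0\|\ge2\varepsilon-\|w-u\| .$$

So $r\ge\varepsilon$ at every weighing step. Also $\|d\|\le1$ and $0\le\alpha\le1$, so Lemma 1 applies to $\varphi$.

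*Number of steps.* At a merge step, $\langle\varphi,w-w'\rangle>r/2$. Using $(b+z)_+^2\le b_+^2+2b_+z+z^2$ and Lemma 2, we obtain

$$f(w+s(w'-w))\le f-2sr\langle\varphi,w-w'\rangle+s^2\big(\|w'-w\|^2+\langle g,w'-w\rangle^2\big)\le(1-s)f+10s^2 .$$

The new value is at most $f-f^2/40$ if $f\le20$, and at most $10$ otherwise. In both cases $1/f$ increases by at least $1/40$. Since $f\ge\varepsilon^2$ at each call to Identify, there are at most $40/\varepsilon^2+1$ calls before the proxy is taken, and at most as many afterwards.

*The final inequality.* On exit, Lemma 1 gives $\langle\varphi,w-x^\star\rangle\le r/2+\varepsilon/4$. If $\alpha>0$, then

$$\langle g,w-x^\star\rangle=a(w)-h+\langle g,y-x^\star\rangle\ge a(w)+E$$

by Definition 2. Since $\langle d,w-u\rangle+\alpha a(w)=r$, in all cases

$$\langle\varphi,w-x^\star\rangle\ge r-\langle d,x^\star-u\rangle+\alpha E .$$

Combining the two bounds and using $r\ge\varepsilon$ proves (4). ∎

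## 3 More general norms

We now let $\|\cdot\|$ be another norm on $\mathbb R^n$. First suppose that it is differentiable away from zero and that, for some $1<p\le2\le\nu<\infty$ and $K\ge1$,

$$\begin{aligned}\|x+z\|^p&\le\|x\|^p+\langle\nabla\|x\|^p,z\rangle+K\|z\|^p,\\ \|x+z\|^\nu&\ge\|x\|^\nu+\langle\nabla\|x\|^\nu,z\rangle+K^{-1}\|z\|^\nu\end{aligned} \tag{6}$$

for all $x,z$. For $1<a<\infty$, the $\ell_a$ and Schatten-$a$ norms satisfy (6) with $p=\min\{a,2\}$, $\nu=\max\{a,2\}$ and $K$ depending only on $a$ [23, 24].

In place of the projection, we assume a *proximal step* that minimizes $\langle\varphi,x\rangle+b\|x-c\|^p$ over $\Sigma_k$.

**Theorem 2.** *Assume (6) and Definitions 1 and 2, with $\theta>\tau:=4K^{1/p}q^{1/p-1}$. Define $\gamma,\varepsilon,R_t$ as in Theorem 1. A variant of Algorithm 1 achieves (3) using, per iteration, $O(\varepsilon^{-\nu})$ proxies and $O(\varepsilon^{-\nu-p/(p-1)}\log(1/\varepsilon))$ proximal steps. The implied constants depend only on $p,\nu,K$.*

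The proof is in Section 7.1.

If we count only proxies and allow their number to depend on $n$, then we can treat every norm, with a better constant. Define

$$\tau_q=\sup\mathbb E\|Y-Y'\|,$$

where the supremum is over laws on the unit ball, and $Y,Y'$ are independent averages of $q$ independent samples from the law.

**Theorem 3.** *Assume Definitions 1 and 2 in an arbitrary norm, with $\theta>\tau_q$. Let $\gamma\in(\tau_q/\theta,1)$ and $\varepsilon=\gamma\theta-\tau_q$, and define $R_t$ as in Theorem 1. An algorithm that knows $\mathcal D$ and has unrestricted computation achieves (3) with at most $\lceil3n\ln(2/\varepsilon)\rceil$ proxies per iteration.*

*In $\ell_p^n$ with $1<p\le2$, the hypothesis $\theta>\tau_q$ holds whenever $\theta^{-p}<q^{p-1}/2$.*

The last assertion follows from the next lemma. Recall that a norm has *type $p$ with constant $T$* if $\mathbb E\|\sum_i\pm z_i\|^p\le T^p\sum_i\|z_i\|^p$ for all vectors $z_i$ and independent random signs.

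**Lemma 4.** *A norm of type $p$ with constant $T$ has $\tau_q\le2Tq^{1/p-1}$. In $\ell_p^n$ with $1\le p\le2$, we have $\tau_q\le2^{1/p}q^{1/p-1}$.*

*Proof of Theorem 3.* Rescale so that $\|c-x^\star\|\le1$, and let $\mathcal C_0$ be the convex hull of $\{x\in\Sigma_k:\|x-c\|\le1\}$. If $\mathcal C_0$ is a single point, return it. Otherwise measure volume in its affine hull.

Given a nonempty $\mathcal C_j$, let $w_j$ be its centroid. It lies in $\mathcal C_0$, so it is the mean of a law on $k$-sparse points within distance $1$ of $c$. Let $Y'$ be the average of $q$ independent samples from this law. By the definition of $\tau_q$, some average $y_j$ of $q$ support points satisfies $\mathbb E\|y_j-Y'\|\le\tau_q$. Put

$$\ell_j(w)=\langle g(y_j),y_j-w\rangle,\qquad \mathcal C_{j+1}=\mathcal C_j\cap\{\ell_j>\tau_q\}.$$

Stop after $J=\lceil3n\ln(2/\varepsilon)\rceil$ cuts, or earlier if the set becomes empty.

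Definition 1 gives $\ell_j(w_j)=\mathbb E\ell_j(Y')\le\tau_q$. By Grünbaum's theorem [25], a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. So each cut multiplies the volume by at most $1-1/e<e^{-1/3}$. The final set has volume less than $(\varepsilon/2)^n\operatorname{vol}\mathcal C_0$.

Suppose some $w\in\mathcal C_0$ had $\ell_j(w)>\tau_q+\varepsilon$ for all $j$. Each $\ell_j$ varies by at most $2$ on $\mathcal C_0$, by Definition 1. The final set would then contain $(1-\varepsilon/2)w+(\varepsilon/2)\mathcal C_0$, contradicting the volume bound.

Hence the convex set $\{(\ell_j(w))_j:w\in\mathcal C_0\}$ misses the open orthant $\{z:\min_jz_j>\gamma\theta\}$. Separation gives a probability vector $\alpha$ with $\sum_j\alpha_j\ell_j\le\gamma\theta$ on $\mathcal C_0$. Return $c^+=\sum_j\alpha_jy_j$. Evaluating at $x^\star\in\mathcal C_0$ and using Definition 2 gives $\theta\|c^+-x^\star\|\le\gamma\theta+\lambda$, as required. ∎

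*Proof of Lemma 4.* Write $q(Y-Y')=\sum_{i\le q}(X_i-X_i')$. The summands are independent and symmetric, with norm at most $2$. This proves the first claim.

For $1\le p\le2$, the inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ shows that $\ell_p^n$ has type $p$ with constant $1$. It remains to apply, in each coordinate, the classical bound $\mathbb E|Z-Z'|^p\le2\mathbb E|Z|^p$ for independent copies of a real variable.

That bound is clear for $p=2$. For $p<2$, let $\psi$ be the characteristic function of $Z$. Integrate $1-|\psi|^2\le2(1-\operatorname{Re}\psi)$, using $|z|^p=C_p\int_0^\infty(1-\cos sz)s^{-1-p}\,ds$. ∎

## 4 A lower bound for all black-box algorithms

A *black-box algorithm* may be randomized, knows the dictionary, and has unrestricted computation. In particular, it can project exactly at every sparsity level. It learns about the loss by requesting a value and a subgradient at points of its choice, sparse or not.

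**Theorem 4.** *Fix $k,q\ge1$ and $1\le p\le2$. Put $\theta_0=(1+q^{p-1}/2)^{-1/p}$ if $p>1$, and $\theta_0=1$ if $p=1$. For every $0<\theta<\theta_0$ there is $c_0>0$ such that the following holds for all large $n$.*

*There are a finite dictionary in $\ell_p^n$ and a finite family of convex losses, each with a subgradient oracle. Each loss has a point $x^\star\in\Sigma_k$ with $\|x^\star\|_p\le1/c_0$ such that*

$$|\mathcal L(y+v)-\mathcal L(y)|\le\|v\|_p,\qquad \mathcal L(x^\star+v)-\mathcal L(x^\star)\ge\theta\|v\|_p \tag{7}$$

*for all $y\in\mathbb R^n$ and $v\in\Sigma_{2m}$. On a uniformly random member of the family, any black-box algorithm with at most $e^{c_0n}$ queries returns a point within distance $1/2$ of $x^\star$ with probability at most $e^{-c_0n}$.*

The proof is in Section 7.2. By (7), $x^\star$ is the unique solution of (1), and every choice of subgradients satisfies Definitions 1 and 2 with $\lambda=0$. Thus, for $1<p\le2$, the worst-case number of queries changes from linear to exponential in $n$ within the window

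$$q^{p-1}/2\le\theta^{-p}\le q^{p-1}/2+1 .$$

The same theorems determine the exponent in every Banach space. Let $X$ be an infinite-dimensional real Banach space, and let $p_X\in[1,2]$ be the supremum of its types. Call $\theta\in(0,1]$ *tractable at order $q$* if, under Definitions 1 and 2 with $\lambda=0$, a known error bound can be halved using a number of proxies polynomial in the dimension. We require this in all finite-dimensional subspaces of $X$, for all $k$ and all known dictionaries. Let $\theta_X(q)$ be the infimum of the tractable values, or $1$ if there are none.

**Corollary 2.** *As $q\to\infty$, $\theta_X(q)=q^{1/p_X-1+o(1)}$. If $p_X=1$, then $\theta_X(q)=1$ for every $q$.*

*Proof.* The upper bound follows from Theorem 3 and Lemma 4. By the Maurey–Pisier theorem [26], for every $n$ and $\eta>0$, the space $X$ has a subspace that is $(1+\eta)$-isomorphic to $\ell_{p_X}^n$. Transferring Theorem 4 to this subspace loses only a factor $1+\eta$ in $\theta$. A constant number of halvings would solve those instances. Hence $\theta_X(q)\ge\theta_0$, with $\theta_0$ taken at $p=p_X$. ∎

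## 5 Some estimates

We now verify Definitions 1 and 2 for the examples in the introduction. To *normalize* a vector $G$ is to divide it by $\|G\|_{(2m)}$, or to replace it by zero if that number vanishes. In the Euclidean norm this takes one projection onto $\Sigma_{2m}$. We write $\Delta=y-x^\star$, which lies in $\Sigma_{2m}$ for $y\in\Sigma_m$.

### 5.1 Convex losses with two-sided growth

Let $\mathcal L$ be convex. Suppose that for some $a\ge1$ and all $v\in\Sigma_{2m}$,

$$\rho^-\|v\|^a\le \mathcal L(x^\star+v)-\mathcal L(x^\star)\le\rho^+\|v\|^a .$$

Put $\theta=(\rho^-/\rho^+)^{1/a}$ and let $G\in\partial \mathcal L(y)$, where $y\ne x^\star$. If $v\in\Sigma_{2m}$ and $\|v\|\le\theta\|\Delta\|$, then $\mathcal L(x^\star+v)\le \mathcal L(y)$, so $\langle G,v\rangle\le\langle G,\Delta\rangle$. Also $\langle G,\Delta\rangle>0$. Thus the normalized subgradient satisfies both definitions, with this $\theta$ and $\lambda=0$.

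For Euclidean quadratic growth, Theorem 1 applies when $\rho^+/\rho^-<q/2$. For the losses of Theorem 4, the functions $(\mathcal L-\mathcal L(x^\star))_+^2$ are convex with quadratic growth, and their oracles reveal no more. So $\rho^+/\rho^->q/2+1$ can force exponentially many queries.

### 5.2 Error correction

Let $b=Ax^\star+e+w$, where $e$ is arbitrary on a set $O$ and zero elsewhere. Suppose that on $\Sigma_{2m}$,

$$\|Av\|_1\le M\|v\|_2,\qquad\|(Av)_{O^c}\|_1-\|(Av)_O\|_1\ge\mu\|v\|_2 .$$

For $\mathcal L(x)=\|Ax-b\|_1$, the triangle inequality gives $\mathcal L(y)-\mathcal L(x^\star)\ge\mu\|\Delta\|_2-2\|w\|_1$. By convexity, $g(y)=A^{\mathsf T}\operatorname{sign}(Ay-b)/M$ satisfies both definitions with $\theta=\mu/M$ and $\lambda=2\|w\|_1/M$.

If $q>2M^2/\mu^2$, Corollary 1 gives

$$\|P(x^t)-x^\star\|_2\le2\gamma^tR_0+\frac{4\|w\|_1}{\mu(1-\gamma)} .$$

The bound does not depend on the size of $e$ or on the coherence of the dictionary.

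### 5.3 Measurements with bounded distortion

Let $b=Ax^\star+w$, and let $|\cdot|$ be any norm on the observations. Suppose $\mu\|v\|\le|Av|\le M\|v\|$ on $\Sigma_{2m}$. The same argument shows that subgradients of $|Ax-b|/M$ satisfy both definitions with $\theta=\mu/M$ and $\lambda=2|w|/M$.

For least squares, (2) at order $4k$ says that $\rho^-\|v\|_2^2\le\|Av\|_2^2\le\rho^+\|v\|_2^2$ on $\Sigma_{8k}$. Theorem 1 with $q=4$ therefore applies for $\kappa<2$, compared with $\kappa<(1+\sqrt2)/2$ in [1].

### 5.4 Losses satisfying D-RSC and D-RSS

Assume (2) at order $s=(3q+1)k$, and put $\lambda_s=\|\nabla \mathcal L(x^\star)\|_{(s)}$. We claim that the normalized gradient satisfies both definitions with

$$\theta=\frac{2\sqrt\kappa}{1+\kappa},\qquad\lambda=\frac{2\lambda_s}{\rho^-} .$$

Theorem 1 then applies when $\kappa+2+1/\kappa<2q$.

Write $G=\nabla \mathcal L(y)$ and $G^\star=\nabla \mathcal L(x^\star)$. For a unit vector $v\in\Sigma_{2m}$, let $V\subset\Sigma_s$ be spanned by the atoms of $y$, $x^\star$ and $v$, and let $\Pi_V$ be the orthogonal projection onto $V$. The standard inequality for smooth strongly convex functions [27, Theorem 2.1.12], applied on $V$, gives

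$$\langle G-G^\star,\Delta\rangle\ge\frac{2\rho^+\rho^-}{\rho^++\rho^-}\|\Delta\|^2+\frac{\|\Pi_V(G-G^\star)\|^2}{2(\rho^++\rho^-)}\ge\theta\|\Delta\|\,\langle G-G^\star,v\rangle .$$

Taking the supremum over $v$ yields $\langle G,\Delta\rangle\ge(\theta\|G\|_{(2m)}-2\lambda_s)\|\Delta\|$.

If $\rho^-\|\Delta\|>\lambda_s$, then D-RSC gives $\|G\|_{(2m)}\ge2\rho^-\|\Delta\|-\lambda_s>\rho^-\|\Delta\|$, and division proves the claim. Otherwise, $\langle g(y),\Delta\rangle\ge-\|\Delta\|\ge\theta\|\Delta\|-2\lambda_s/\rho^-$.

## 6 Conclusion and discussions

An angle condition suffices for linear convergence over an arbitrary dictionary. The sparsity order at which it must hold is determined up to an additive constant in the Euclidean norm, asymptotically in $\ell_p$ for $1<p<2$, and up to lower-order terms in the exponent for general Banach spaces.

The results have several limits. Algorithm 1 differs from GradMP, uses more projections, and needs $\theta$, $\lambda$ and $R_0$ as inputs. As in [1], exact projections can be expensive, and Theorem 3 makes no claim about running time. For a general smooth loss, Section 5.4 uses (2) at order at least $10k$, so it does not replace the theorem of [1] at order $4k$. We have not located the transition inside the window of width one in Section 4.

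## 7 Appendix

### 7.1 Proof of Theorem 2

We follow Section 2, with the value of $\tau$ from Theorem 2. A law is now admissible if $\mathbb E\|X-c\|^p\le(1+\varepsilon)^p$.

*Identification.* Let $x_b$ be given by the proximal step, and choose the two-point law so that $\mathbb E\|X-c\|^p=(1+\varepsilon)^p$. Then (5) holds with $\delta_b^p$ in place of $\delta_b^2$. Since $\delta^p-1\ge\delta-1$ for $\delta\ge1$, the rest of the proof of Lemma 1 is unchanged.

*Rounding.* For an admissible law with mean $w$, (6) gives

$$\mathbb E\|z+X-w\|^p\le\|z\|^p+K(2+2\varepsilon)^p .$$

By induction, both $\|y-w\|$ and $\mathbb E\|Y'-w'\|$ are at most $\tau(1+\varepsilon)/2$. The triangle inequality applied to $\mathbb E\|y-Y'\|$ gives the first claim of Lemma 2. The proof of its second claim is unchanged.

*Inner loop.* Set

$$f=r^p=\|w-u\|^p+a(w)^p,\qquad d=\frac{\nabla\|w-u\|^p}{p\,r^{p-1}},\qquad\alpha=\Big(\frac{a(w)}r\Big)^{p-1},$$

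where the gradient is taken in $w$. The dual norm of $d$ is at most $1$, $0\le\alpha\le1$, and $\langle d,w-u\rangle+\alpha a(w)=r$. With the same exit test, the proofs of $r\ge\varepsilon$ and of (4) apply as written.

For a merge step, use (6) and $(b+z)_+^p\le b_+^p+pb_+^{p-1}z+|z|^p$. They give

$$f(w+s(w'-w))\le f-sf/2+Cs^p,\qquad C=5(K+1).$$

With $s=\min\{1,(f/(4C))^{1/(p-1)}\}$, the new value is at most $(1-s/4)f$. So $f$ is halved within $O(1+f^{-1/(p-1)})$ steps, unless the phase ends first.

*Outer update.* Put $H(x)=\|x-c\|^\nu$, $\eta=(\varepsilon/8)^{\nu-1}/K$ and $J=\lfloor8/(\eta\varepsilon)\rfloor+1$. Define $u_{j+1}$ by

$$\nabla H(u_{j+1})=\nabla H(u_j)+\eta d_j .$$

This has a unique solution because $H$ is differentiable, strictly convex and superlinear.

Let $B_j=H(x^\star)-H(u_j)-\langle\nabla H(u_j),x^\star-u_j\rangle$, so that $B_j\ge0$ and $B_0\le1$. With $z=\|u_{j+1}-u_j\|$, the second inequality in (6) gives

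$$B_{j+1}-B_j\le-\eta\langle d_j,x^\star-u_j\rangle+\eta z-z^\nu/K .$$

We have $\eta z-z^\nu/K\le\eta\varepsilon/8$, since the left side is negative for $z>\varepsilon/8$. Thus (4) gives $B_{j+1}-B_j\le-\eta\varepsilon/8-\eta\alpha_jE_j$. Summing yields $\sum_j\alpha_jE_j<0$, and (3) follows as before.

*Cost.* The dual norm of $\nabla H(u_j)$ is at most $J\eta=O(1/\varepsilon)$, so $\|u_j-c\|=O(1/\varepsilon)$. Also $a(w)=O(1)$ on $\mathcal C$. Each of the two phases of a pass therefore starts with $f=O(\varepsilon^{-p})$, and it calls Identify only while $f\ge\varepsilon^p$. Summing the halving times gives $O(\varepsilon^{-p/(p-1)})$ calls per pass. There are $J=O(\varepsilon^{-\nu})$ passes. ∎

### 7.2 Proof of Theorem 4

We construct exponentially many candidates for $x^\star$, in such a way that a query rules out at most $2q$ of them. Put $t=2q$ and $\tau=2t^{1/p-1}$, so that $\tau^{-p}=q^{p-1}/2$. Constants in $O(\cdot)$ depend only on $k,q,p$.

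*Step 1: a norm that tolerates the loss of one coordinate.* Let $\|z\|_{[s]}$ be the $\ell_p$ norm of the $s$ largest entries of $z$ in magnitude. For $z\in\mathbb R^N$, define

$$\|z\|_\#=\max\Big\{\|z\|_{[t]},\ \tau\max_{|S|\le t}\Big|\sum_{j\in S}z_j\Big|\Big\}.$$

Setting coordinates to zero never increases this norm. Let $z^{(i)}$ denote $z$ with coordinate $i$ set to zero. We claim that if $z$ has zero sum and at most $t$ nonzero entries, then

$$\theta_0\|z\|_p\le\|z^{(i)}\|_\#\le\|z\|_p . \tag{8}$$

Every subset sum of $z$ has magnitude at most $\|z\|_1/2\le\|z\|_p/\tau$, which gives the upper bound. Next, $|z_i|=|\sum_{j\ne i}z_j|\le\|z^{(i)}\|_\#/\tau$. Hence $\|z\|_p^p\le(1+\tau^{-p})\|z^{(i)}\|_\#^p$, which is the lower bound for $p>1$.

For $p=1$ we have $\tau=2$. Either all positive entries or all negative entries of $z$ survive in $z^{(i)}$, and their sum has magnitude $\|z\|_1/2$. This proves (8) with $\theta_0=1$.

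*Step 2: making each candidate cost $k$ atoms.* To the $N$ *main* coordinates, add *auxiliary* coordinates indexed by $0$ and by pairs $(i,l)$ with $1\le i\le N$ and $1\le l\le k$. Write vectors as $\xi=(a,z)$, with auxiliary part $a$ and main part $z$. For a large constant $M$, define

$$\xi_{i,l}=e_i+M\Big(e_0+e_{i,l}-\frac1k\sum_{l'=1}^ke_{i,l'}\Big).$$

A combination $\xi=(a,z)$ of at most $2m=tk$ of these vectors has at most $s=1+tk(k+1)$ nonzero coordinates. Define the norm and seminorms

$$Q(a,z)=\big(\|a\|_{[s]}^p+\|z\|_\#^p\big)^{1/p},\qquad Q_i(a,z)=Q(a,z^{(i)}).$$

For every $\xi$, we have $\|\xi\|_\infty\le Q(\xi)\le O(1)\|\xi\|_\infty$.

In such a combination, at most $t$ indices $i$ use all $k$ vectors $\xi_{i,l}$. If $\xi_{i,l}$ is unused, then $a_{i,l}=-Mz_i/k$. Moreover, $a_0=M\sum_iz_i$. Delete the main entries of the incomplete indices, and adjust one remaining entry, if there is one, to make the sum zero. This changes $z$ by $O(\|a\|_p/M)$ in $\ell_1$ and produces a vector to which (8) applies. Therefore

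$$\big(\theta_0-O(1/M)\big)\|\xi\|_p\le Q_i(\xi)\le\big(1+O(1/M)\big)\|\xi\|_p . \tag{9}$$

*Step 3: reducing the dimension.* Fix a small $\delta>0$. Take $n_1=\lfloor n/\lceil2/\delta\rceil\rfloor$ disjoint blocks of size $\lceil2/\delta\rceil$ in $\{1,\dots,n\}$. For each coordinate $j$ of Step 2, form a set $A_j$ by choosing one random element from each block.

By Hoeffding's inequality, two such sets share more than $\delta n_1$ elements with probability at most $e^{-\delta^2n_1/2}$. So there is a choice with all intersections of size at most $\delta n_1$, as long as $1+N+Nk\le e^{\delta^2n_1/4}$. Take the largest such $N$, which is exponential in $n$.

Define linear maps $B$ and $F$ by

$$Be_j=n_1^{-1/p}\mathbf 1_{A_j},\qquad(Fy)_j=n_1^{1/p-1}\sum_{l\in A_j}y_l .$$

Hölder's inequality gives $\|Fy\|_\infty\le\|y\|_p$. The matrix $FB$ has unit diagonal, and its other entries lie in $[0,\delta]$. For $\xi$ with at most $s$ nonzero entries,

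$$\|FB\xi-\xi\|_\infty=O(\delta)\|\xi\|_p,\qquad\|B\xi\|_p=\big(1+O(\delta^{1/p})\big)\|\xi\|_p . \tag{10}$$

For the second estimate, delete the overlaps among the columns involved. Their supports become disjoint, and each column changes by at most $(s\delta)^{1/p}$ in norm.

Let $\mathcal D=\{B\xi_{i,l}\}$ and $x_i=B(e_i+Me_0)=\frac1k\sum_lB\xi_{i,l}$. Then $x_i\in\Sigma_k$, $\|x_i\|_p\le M+1$ and $(Fx_i)_i\ge1$.

Choose $\eta>0$ with $\theta_0-5\eta\ge(1+\eta)\theta$. By (9) and (10), we can choose first $M$ and then $\delta$, independently of $n$, so that

$$(\theta_0-\eta)\|v\|_p\le Q_i(Fv)\le(1+\eta)\|v\|_p\quad(v\in\Sigma_{2m}), \tag{11}$$

$$Q_i(Fx_i-Me_0)<\eta,\qquad\|x_i-x_j\|_p>1\quad(i\ne j). \tag{12}$$

*Step 4: the losses.* Define the convex functions

$$\mathcal L_i(y)=\max\Big\{Q_i(Fy-Me_0)-\eta,\ \ (1-2\eta)Q_i\big(F(y-x_i)\big)+2\eta\,\big(F(y-x_i)\big)_i\Big\}.$$

By (12), $\mathcal L_i(x_i)=0$. By (11), adding $v\in\Sigma_{2m}$ to $y$ changes either expression by at most $(1+\eta)\|v\|_p$. The second expression also gives $\mathcal L_i(x_i+v)\ge(\theta_0-5\eta)\|v\|_p$. Hence $\mathcal L_i/(1+\eta)$ satisfies (7) with $x^\star=x_i$. We omit this common scaling from now on.

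*Step 5: the oracle.* For a query $y$, put $\xi=Fy-Me_0$. Choose a set $S(y)$ of at most $t$ main coordinates that attains the maximum defining the $\#$-norm of the main part of $\xi$. Let $Q^S$ be the seminorm obtained by zeroing the main coordinates outside $S(y)$ and then applying $Q$. Then $Q^S(\xi)=Q(\xi)$. Fix a subgradient $\varphi(y)$ of $Q^S$ at $\xi$. None of these choices depends on $i$.

Suppose $i\notin S(y)$. Then $Q^S\le Q_i\le Q$. It follows that $Q_i(\xi)=Q(\xi)$ and that $\varphi(y)$ is a subgradient of $Q_i$ at $\xi$. By (12), together with $(Fy)_i\le Q(\xi)$ and $(Fx_i)_i\ge1$, the second expression in $\mathcal L_i(y)$ is at most

$$(1-2\eta)\big(Q(\xi)+\eta\big)+2\eta\big(Q(\xi)-1\big)<Q(\xi)-\eta .$$

Thus $\big(Q(\xi)-\eta,\ F^{\mathsf T}\varphi(y)\big)$ is a correct value and subgradient for $\mathcal L_i$ at $y$. The oracle returns this *common answer* when $i\notin S(y)$, and any correct answer otherwise.

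Fix the algorithm's randomness, and run it for $T$ queries with the common answers. The sets $S(y)$ that arise contain at most $tT$ indices in total. For every other $i$, the run on $\mathcal L_i$ is identical to this one. By (12), its output is within distance $1/2$ of at most one $x_i$.

For uniformly random $i$, the success probability is therefore at most $(tT+1)/N$. Since $N$ is exponential in $n$, a sufficiently small $c_0$ completes the proof. ∎
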